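\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=0pt,parsep=2pt,topsep=2pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
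\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Asynchronous Stochastic Approximation with Piecewise Affine Mean Fields and the Limit Law of Average-Reward Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
An asynchronous stochastic approximation (SA) algorithm with stepsizes $1/(An)$ is known to be shadowed by a single solution of its mean ordinary differential equation (ODE) when $A$ exceeds twice the Lipschitz constant $L_h$ of the mean field. We determine which solutions can occur when the mean field is piecewise affine, as it is in Q-learning. Under nondegenerate, possibly discrete noise, the initial point of the shadowing solution has a density, and this density is positive almost everywhere if the iterates have full support. The main step is a theorem about piecewise affine ODEs: for every $\lambda>L_h$, almost every solution spends only a finite total time within distance $e^{-\lambda t}$ of the kinks of the field. We prove it by induction on the dimension of semialgebraic sets. The SA result can fail when $A\le 2L_h$, and for every $A$ it can fail for general Lipschitz fields. As an application, we determine the law of the limit of relative value iteration Q-learning up to equivalence of measures. It is a mixture of densities on faces of the solution set, and it can have atoms at solutions with tied actions.

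\medskip
\noindent{\bf Keywords:} asynchronous stochastic approximation, shadowing, piecewise affine systems, absolute continuity, average-reward reinforcement learning

\section{Introduction}

Model-free reinforcement learning (RL) methods for average-reward Markov decision processes (MDPs) are asynchronous SA algorithms whose mean fields can have a continuum of equilibria. In a weakly communicating MDP, the solutions of the optimality equation may have several degrees of freedom, and relative value iteration (RVI) Q-learning \cite{ABB01} approaches a compact connected set of them \cite{WYS24}. Yu, Wan, and Sutton \cite{YWS24,YWS25} gave conditions under which it converges to a single solution that depends on the sample path. This paper asks which solution that is.

The framework of \cite{YWS24}, which goes back to Borkar \cite{Bor98} and Borkar and Meyn \cite{BoM00}, updates a subset $Y_n$ of the components of $x_n\in\R^d$ by
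\begin{equation}\label{eq-intro}
x_{n+1}(i)=x_n(i)+\alpha_{\nu(n,i)}\big(h_i(x_n)+\text{noise}\big),\qquad i\in Y_n,
\end{equation}
where $\nu(n,i)$ counts the earlier updates of component $i$. The function $h$ is only assumed Lipschitz, because in RL it involves a maximum over actions. Building on Hirsch \cite{Hir94} and Bena\"im \cite{Ben96,Ben99}, the authors of \cite{YWS24} show that if $\alpha_n=1/(An)$ with $A>2L_h$, and if bias and asynchrony decay fast enough, then the iterates are asymptotic to one solution of $\dot x=h(x)$. We call the initial point $z_*$ of that solution the \emph{shadowing point}. It determines the limit of the algorithm, but the shadowing argument gives no information on its law.

We find this law, up to equivalence of measures, for piecewise affine $h$. This requires a second result, on how closely ODE solutions approach the set where $h$ is not differentiable. We discuss the two in turn.

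\subsection{Selection of the Limit: Prior Work and Our Result}

The classical results on selection say that SA converges to attainable attractors with positive probability and avoids linearly unstable equilibria \cite{Pem90,Ben99}. Raimond and Tarr\`es \cite{RaT23} give a recent treatment, and Bena\"im \cite{Ben16} treats degenerate sets of unstable equilibria. Their results on saddle points use a differentiable field. Nonsmooth counterparts are available for subgradient methods at generic critical points \cite{Sch21}. These results do not distinguish among the equilibria of RVI Q-learning, which are all Lyapunov stable and need not be isolated. The closest precedent for the phenomena studied here is Pemantle's one-dimensional analysis of urn processes \cite{Pem91}, in which a one-sided equilibrium is or is not a possible limit according to whether its slope is below or above $1/2$. Recent work on RVI Q-learning bounds its Bellman residual \cite{KCSB26} or uses its convergence to a point in multichain problems \cite{YuH26}. We know of no earlier description of the law of that point.

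Our first result (Thm.~\ref{thm-sa}) says that, under the same threshold $A>2L_h$, the law of $z_*$ is absolutely continuous, and is equivalent to Lebesgue measure when the iterates have full support. It follows that the limit of the algorithm has a density on each face of the equilibrium set, and that the ODE alone decides which faces carry mass (Cor.~\ref{cor-limit}, Thm.~\ref{thm-rl}).

\subsection{Kinks: Prior Work and Our Result}

For smooth hyperbolic systems, one compares a random orbit with a Lebesgue-typical orbit by estimating the volume and the probability of thin tubes around orbits \cite{BoR75,Kif88}. We use this idea too. It requires the flow to be almost affine across each tube, which fails near a kink of $h$. Kinks cannot be dismissed as exceptional in our setting: Q-learning converges to a point on a kink with positive probability (Ex.~\ref{ex-two}). Nor is Lipschitz continuity enough, since there are Lipschitz fields with arbitrarily small constant for which $z_*$ has no density (Prop.~\ref{prp-sharp}).

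We need solutions to approach the kinks more slowly than the noise decays, and the noise has size $e^{-At/2}$ at ODE-time $t$. The flow can compress volume at rate $dL_h$, so a direct volume bound works only for $A>2dL_h$. In RL, $d$ is the number of state-action pairs. Our second result (Thm.~\ref{thm-ode}) removes the factor $d$.

The nearest result in spirit is Tsujii's theorem that expanding piecewise linear maps have absolutely continuous invariant measures \cite{Tsu01}, which also rests on an induction on dimension. It does not apply here, because the time-$T$ map of a piecewise affine ODE is not piecewise affine: its switching times depend on the initial point. We run an induction over curved sets. Following Yomdin \cite{Yom87}, we replace the flow by semialgebraic approximations. We then use an idea familiar from Guth's polynomial method \cite{Gut18}, that an algebraic set is nearly flat except near an algebraic set of lower dimension. Noise drives the process away from the flat part, and the induction handles the rest.

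\subsection{Summary of Contributions and Paper Organization}

\begin{itemize}
\item[(i)] For piecewise affine fields, we determine the measure class of the shadowing point and of the limit (Thm.~\ref{thm-sa}, Cor.~\ref{cor-limit}), and apply this to RVI Q-learning (Thm.~\ref{thm-rl}).
\item[(ii)] We bound, with the optimal exponent, how fast almost every solution of a piecewise affine ODE can approach its kinks (Thm.~\ref{thm-ode}).
\item[(iii)] We show that the threshold cannot be lowered and that `piecewise affine' cannot be weakened to `Lipschitz' (Prop.~\ref{prp-sharp}).
\end{itemize}
Section~\ref{sec-res} states the results. Section~\ref{sec-ode} proves the ODE theorem and Sec.~\ref{sec-sa} the SA theorem. Section~\ref{sec-disc} discusses what remains open. The counterexamples are in the Appendix.

\smallskip
\noindent{\bf Notation:} $\|\cdot\|$ is the infinity norm. Distances and the closed balls $\B(x,r)$ refer to it. We write $|Z|$ for Lebesgue measure and $\|\varphi\|_{BL}$ for the sum of $\sup|\varphi|$ and the Lipschitz constant of $\varphi$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

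\section{Asynchronous SA: The Law of the Shadowing Point}\label{sec-res}

\subsection{Algorithmic Framework}

Let $\alpha_n=1/(An)$ for $n\ge1$ and $\alpha_0=1/A$. A \emph{schedule} is a deterministic sequence $\{\xi_n\}$ in a finite set $\Xi$. Each $\xi\in\Xi$ specifies a nonempty set $Y(\xi)\subset\{1,\dots,d\}$. With $Y_n=Y(\xi_n)$ and $\nu(n,i)=\sum_{k<n}\ind\{i\in Y_k\}$, the algorithm is
\begin{equation}\label{eq-alg}
x_{n+1}=x_n+\Lambda_n\big(H(x_n,\xi_n)+M_{n+1}+\epsilon_{n+1}\big),\qquad
\Lambda_n=\diag\big(\alpha_{\nu(n,i)}\ind\{i\in Y_n\}\big).
\end{equation}
Let $\F_n=\sigma(x_k,M_k,\epsilon_k;\,k\le n)$. Let $\pi$ be a probability vector on $\Xi$ such that $p_i:=\sum_{\xi:\,i\in Y(\xi)}\pi_\xi>0$ for all $i$, and put
\[
\Pi_\xi=\diag\big(\ind\{i\in Y(\xi)\}/p_i\big),\qquad h(x)=\textstyle\sum_\xi\pi_\xi\Pi_\xi H(x,\xi).
\]
Taking $\xi_n=Y_n$ and $H(\cdot,\xi)=h$ gives \eqref{eq-intro}.

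\begin{assumption}[Conditions on the mean field]\label{as-h}\hfill
\begin{enumerate}
\item[\rm(i)] There is a finite union $\cH$ of hyperplanes such that each $H(\cdot,\xi)$ is continuous on $\R^d$ and affine on each component of $\R^d\setminus\cH$.
\item[\rm(ii)] The origin is globally asymptotically stable for $\dot x=h_\infty(x)$, where $h_\infty(x)=\lim_{c\to\infty}h(cx)/c$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Conditions on the noise]\label{as-n}
For some constants $K$ and $\beta\in(0,1]$ and all $n$, almost surely (a.s.):
\begin{enumerate}
\item[\rm(i)] $\E[M_{n+1}\mid\F_n]=0$ and $\E[\|M_{n+1}\|^{2+\beta}\mid\F_n]\le K(1+\|x_n\|)^{2+\beta}$.
\item[\rm(ii)] $\E[M_{n+1}M_{n+1}^\top\mid\F_n]=\Gamma(x_n,\xi_n)$, where each $\Gamma(\cdot,\xi)$ is locally Lipschitz and $\bar\Gamma(x):=\sum_\xi\pi_\xi\Pi_\xi\Gamma(x,\xi)\Pi_\xi$ is positive definite for all $x$.
\item[\rm(iii)] $\|\epsilon_{n+1}\|\le K(n+1)^{-1/2-\beta}(1+\|x_n\|)$.
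\end{enumerate}
\end{assumption}

\begin{assumption}[Condition on the schedule]\label{as-s}
With $\kappa(n)=\max_\xi\big|\sum_{k<n}\ind\{\xi_k=\xi\}-n\pi_\xi\big|$,
\[
\liminf_{m\to\infty}\ \sup_{n\ge m}\frac{\kappa(n)}{\sqrt n\,(1+\ln(n/m))}<\infty .
\]
\end{assumption}

\begin{remark}\label{rmk-as}
Assumption~\ref{as-h}(ii) is the Borkar--Meyn criterion. We use it through its consequence that bounded sets have bounded forward orbits under the ODE \cite[Lem.~2.1 and its proof]{YWS24}. When $H(\cdot,\xi)=h$, our assumptions imply that $\{x_n\}$ is bounded a.s.\ \cite[Thm.~2.1]{YWS24}. The noise may be discrete, and $x_0$ may be deterministic.
\end{remark}

\begin{remark}\label{rmk-markov}
Random schedules are handled by conditioning, provided Assum.~\ref{as-n} holds given the whole schedule. Almost every path of an irreducible Markov chain on $\Xi$ satisfies Assum.~\ref{as-s}. Indeed, Poisson's equation and Doob's inequality give $\E\max_{n\le N}\kappa(n)^2\le CN$. Summing over the ranges $me^l\le n<me^{l+1}$ bounds the second moment of the supremum in Assum.~\ref{as-s} by $C\sum_l(1+l)^{-2}$, and Fatou's lemma applies.
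\end{remark}

\subsection{Results}

Let $L_h$ be the Lipschitz constant of $h$, let $\Phi_t$ be the flow of $\dot x=h(x)$, and let $t_n=(\ln n)/A$.

\begin{theorem}\label{thm-sa}
Let Assums.~\ref{as-h}--\ref{as-s} hold, let $A>2L_h$, and let $\{x_n\}$ be bounded a.s. Then a.s.\ the limit $z_*=\lim_n\Phi_{-t_n}(x_n)$ exists and $\|x_n-\Phi_{t_n}(z_*)\|=O(n^{-1/2}\ln^3n)$. Moreover:
\begin{enumerate}
\item[\rm(i)] The law of $z_*$ is absolutely continuous with respect to Lebesgue measure.
\item[\rm(ii)] If the law of $x_n$ has full support for all large $n$, then the law of $z_*$ is equivalent to Lebesgue measure.
\end{enumerate}
\end{theorem}

The existence of $z_*$ is the known shadowing property. The new assertions are (i) and (ii). They rest on the following theorem, which needs no stability assumption.

\begin{theorem}\label{thm-ode}
Let $h:\R^d\to\R^d$ be continuous, and affine on each component of the complement of a finite union $\cH$ of hyperplanes. Let $\lambda>L_h$. Then for almost every $z\in\R^d$,
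\[
\int_0^\infty\ind\big\{\dist(\Phi_t(z),\cH)\le e^{-\lambda t}\big\}\,dt<\infty .
\]
\end{theorem}

The example $h(x)=-x$ with $\cH=\{0\}\subset\R$ shows that $\lambda=L_h$ is not allowed.

To describe the limit of the algorithm, partition $E_h=\{x:h(x)=0\}$ by recording, for each hyperplane of $\cH$, whether a point lies on it or on which side it lies. We call the resulting pieces \emph{faces}. Each face $E$ is a relatively open convex polyhedron. Let $\sigma_E$ be Lebesgue measure on $E$, which is a unit mass if $E$ is a point. The \emph{basin} of a set $N$ consists of all $z$ for which $\Phi_t(z)$ converges to a point of $N$. A face is \emph{visible} if its basin has positive Lebesgue measure in $\R^d$.

\begin{cor}\label{cor-limit}
Under the conditions of Thm.~\ref{thm-sa}:
\begin{enumerate}
\item[\rm(i)] For each $\theta>L_h/A$, $\ \sum_nn^{-1}\ind\{\dist(x_n,\cH)\le n^{-\theta}\}<\infty$ a.s.
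\item[\rm(ii)] If almost every solution of the ODE converges, then $\{x_n\}$ converges a.s.
\item[\rm(iii)] There are functions $g_E\ge0$ such that, for all Borel sets $N$,
\begin{equation}\label{eq-law}
\PP\big(x_n\text{ converges to a point of }N\big)=\sum_{E\text{ visible}}\int_{N\cap E}g_E\,d\sigma_E .
\end{equation}
\end{enumerate}
Under the full-support condition, the converse of (ii) holds, and $g_E>0$ $\sigma_E$-almost everywhere on every visible face.
\end{cor}

The next result concerns the synchronous algorithm with i.i.d.\ standard Gaussian $M_n$ and $\epsilon_n=0$.

\begin{prop}\label{prp-sharp}
Fix $A>0$ and $d=2$.
\begin{enumerate}
\item[\rm(i)] For each $L\ge A/2$, there is $h$ satisfying Assum.~\ref{as-h} with $L_h=L$ and the following properties. Every ODE solution converges, but $\{x_n\}$ fails to converge with positive probability. Some set of equilibria has a basin with nonempty interior, but a.s.\ $\{x_n\}$ does not converge to any of its points.
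\item[\rm(ii)] For each $L\in(0,A/2)$, there is a Lipschitz $h$ satisfying Assum.~\ref{as-h}(ii), with $L_h\le L$, for which the law of $z_*$ is not absolutely continuous.
\end{enumerate}
\end{prop}

\subsection{Applications to Average-Reward RL}\label{sec-rl}

Consider a finite weakly communicating MDP. At iteration $n$ we observe a state-action pair $(S_n,A_n)$, a successor state $S_n'$ drawn from the transition law, and a reward $R_n$. RVI Q-learning changes one entry of $Q_n$:
\[
Q_{n+1}(S_n,A_n)=Q_n(S_n,A_n)+\alpha_{\nu(n,(S_n,A_n))}\Big(R_n+\max_aQ_n(S'_n,a)-Q_n(S_n,A_n)-f(Q_n)\Big).
\]
We impose three conditions.
\begin{itemize}
\item The function $f$ is continuous and piecewise affine, with Lipschitz constant $L_f$, and for some $\upsilon>0$, adding $c$ to every entry of $q$ adds $\upsilon c$ to $f(q)$. Examples are a reference entry, the mean, and the maximum.
\item The triples $\xi_n=(S_n,A_n,S'_n)$ form an irreducible Markov chain that visits every state-action pair. This covers i.i.d.\ sampling from a simulator, and a single trajectory of a communicating MDP under a fixed policy that uses all actions.
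\item Given $\{\xi_n\}$, the rewards are independent, with laws determined by $\xi_n$ and finite third moments. For each pair $(s,a)$, the reward has positive variance for some possible successor. The initial vector $Q_0$ is independent of the data.
\end{itemize}
Here $E_h$ is the set of solutions $q$ of the optimality equation for which $f(q)$ equals the optimal reward rate $r^*$, and $L_h\le2+L_f$. We let $\cH$ consist of the tie hyperplanes $\{q(s,a)=q(s,a')\}$, $a\ne a'$, and hyperplanes containing the kinks of $f$. For $A>2(2+L_f)$, $Q_n$ converges a.s.\ to some $Q_\infty\in E_h$ \cite{WYS24,YWS24,YWS25}.

\begin{theorem}\label{thm-rl}
Let $A>2(2+L_f)$. Then the law of $Q_\infty$ has the form \eqref{eq-law}. Suppose in addition that $Q_0$ has full support, or that all reward laws do. Then the law of $Q_\infty$ is equivalent to $\sum_{E\text{ visible}}\sigma_E$, and its support is all of $E_h$.
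\end{theorem}

In the full-support case, then, the null sets of the limit do not depend on $A$, on the sampling scheme, or on the reward laws beyond their means. Corollary~\ref{cor-limit}(i) also applies. Even when $Q_\infty$ has tied actions, the gaps between the estimates of their values exceed the noise level $n^{-1/2}$ by a power of $n$, outside a set of iterations with $\sum1/n<\infty$.

\begin{example}\label{ex-two}
Take two states. In each, one action stays with mean reward $0$ and the other moves with mean reward $-1$ (cf.\ \cite[Fig.~1(c)]{WYS24}). Let $f$ be the mean, and write $x_i,y_i$ for the values of staying and moving in state $i$. Then $E_h$ is the segment given by $|x_1-x_2|\le1$, $y_i=x_{3-i}-1$, $f=0$. Near the endpoint where $x_1=y_1$, the variables $u=y_1-x_1$ and $w=x_2-1-y_1$ satisfy $\dot w=-w$ and $\dot u=w-u^+$. Nearby solutions with $u,w>0$ converge to this endpoint, so it is visible. By symmetry, so is the other endpoint. In the full-support case, the law of $Q_\infty$ therefore consists of an atom at each endpoint and an almost everywhere positive density between them.
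\end{example}

\section{Proof of Theorem~\ref{thm-ode}}\label{sec-ode}

We perturb the ODE by Gaussian noise of size $re^{-\lambda t}$. Section~\ref{sec-prel} compares the probability of following solutions that avoid $\cH$ with the volume of their initial points. Sections~\ref{sec-tame} and~\ref{sec-anti} show that the perturbed process avoids $\cH$. Section~\ref{sec-compl} combines the two.

Fix $\lambda>L_h$ and $T$ with $e^{(\lambda-L_h)T}\ge5$, and let $F=\Phi_T$. For $|t|\le T$, the map $\Phi_t$ is $e^{L_hT}$-Lipschitz.

\subsection{Preliminary Analysis}\label{sec-prel}

Put $a_k=e^{\sqrt k/2}$ and define
\begin{align*}
\omega(x,\delta)&=\big|\{t\in[0,T]:\dist(\Phi_tx,\cH)<\delta\}\big|,\\
\cR(r,k_0)&=\big\{z:\ \omega(F^kz,\,a_kre^{-\lambda Tk})\le1/a_k\ \text{ for all }k\ge k_0\big\}.
\end{align*}
The set $\cR(r,k_0)$ is closed by Fatou's lemma. It grows as $r$ decreases or $k_0$ increases, and
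\begin{equation}\label{eq-shift}
F^l\cR(r,k_0)\subset\cR(re^{-\lambda Tl},k_0),\qquad l\ge0.
\end{equation}
We set the Jacobians $\nabla h$ and $\nabla H$ equal to $0$ on $\cH$. Let $\Psi_x(t,s)$ be the transition matrix of $\dot v=\nabla h(\Phi_tx)v$. Then $\|\Psi_x(T,0)^{\pm1}\|\le e^{L_hT}$.

\begin{lemma}\label{lem-aff}
If $k_0$ is large, $z\in\cR(r,k_0)$, and $k\ge k_0$, then $x\mapsto F(x)-\Psi_{F^kz}(T,0)x$ is $(C/a_k)$-Lipschitz on $\B(F^kz,3k^2re^{-\lambda Tk})$.
\end{lemma}

\begin{proof}
Take $k_0$ so large that $3e^{L_hT}k^2<a_k$ for $k\ge k_0$. Outside a set of times of measure at most $1/a_k$, two solutions starting in the ball lie in the same component of $\R^d\setminus\cH$ as $\Phi_tF^kz$. Their difference $v$ satisfies $\dot v=\nabla h(\Phi_tF^kz)v+e(t)$, where $e$ vanishes outside that set and $\|e\|\le2L_h\|v\|$. Now use variation of constants.
\end{proof}

Let $0<\varsigma\le e^{-\lambda T}$ and $s_k=r\varsigma^k$. Let $\{X_k\}$ be adapted to a filtration $\{\F'_k\}$, and let $Z\subset\cR(r,k_0)$ be compact. For $z\in Z$ put
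\[
y_k=(X_k-F^kz)/s_k,\qquad B_k=\Psi_{F^kz}(T,0)/\varsigma .
\]
Then $\|B_k^{-1}\|\le1/5$ and $\|B_k\|\le C$. Consider the following condition, with a constant $K$ and $\varepsilon_k=Ke^{-\sqrt k/K}$.
\begin{itemize}
\item[(G)] For each $z\in Z$ and $k\ge k_0$ there is a Gaussian vector $\zeta_{k+1}$, whose nonrandom law has mean of norm at most $Kk$ and covariance between $K^{-1}I$ and $KI$, such that on $\{\|y_k\|\le3k^2\}$,
\[
\Big|\E[\varphi(y_{k+1})\mid\F'_k]-\E\varphi(B_ky+\zeta_{k+1})\big|_{y=y_k}\Big|\le\varepsilon_k\|\varphi\|_{BL}\quad\text{for all }\varphi .
\]
\end{itemize}
Let $\cE(Z)$ be the event that some $z\in Z$ satisfies $\|X_k-F^kz\|\le k^2s_k$ for all $k\ge k_0$. Such a $z$ must equal $\lim_kF^{-k}X_k$. Let $p_0$ be the infimum of $\PP(\|y_{k_0}-w\|\le1)$ over $z\in Z$ and $\|w\|\le k_0^2$.

\begin{prop}\label{prp-comp}
Let {\rm(G)} hold, with $k_0$ sufficiently large in terms of $K,\varsigma,T,h$. Then
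\[
c\,p_0\,|Z|/r^d\le\PP(\cE(Z))\le C\,|Z|/r^d,
\]
where $c,C$ depend only on $k_0,K,\varsigma,T,h$.
\end{prop}

\begin{proof}
Fix $z\in Z$. For $N\ge k_0$, let $J_N=\prod_{k=k_0}^{N-1}|\det B_k|$ and $v_N=N^{2d}/J_N$.

\emph{Step 1: volume of a tube.} For $a\in\{1,2\}$, let $U_N(z,a)=F^{-N}\B(F^Nz,aN^2s_N)$. Every $z'$ in this set satisfies
\begin{equation}\label{eq-tube}
\|F^kz'-F^kz\|\le aN^25^{k-N}s_k\le ak^2s_k,\qquad k_0\le k\le N .
\end{equation}
By Lem.~\ref{lem-aff}, the Jacobian determinant of $F$ on the $k$th of these balls has absolute value $\varsigma^d|\det B_k|(1+O(1/a_k))$ almost everywhere. Since $\sum1/a_k<\infty$ and $F^{k_0}$ is bi-Lipschitz, $|U_N(z,a)|\asymp r^dv_N$.

\emph{Step 2: probability of a tube.} Let $\cT_N(a)=\{\|y_k\|\le ak^2\text{ for }k_0\le k\le N\}$. We show that
\begin{equation}\label{eq-ptube}
\PP(\cT_N(3))\le Cv_N,\qquad\text{and}\qquad\PP(\cT_N(1))\ge c\,p_0v_N\ \text{ for large }N .
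\end{equation}
In this step, constants do not depend on $k_0$, and $\PP',\E'$ denote conditioning on $\F'_{k_0}$.

Let $\varphi_N:\R^d\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $\B(0,R/2)$ and to $0$ outside $\B(0,R)$. We take $R=6N^2$ for the upper bound and $R=N^2/2$ for the lower bound. Define $\varphi_k(y)=\E\varphi_{k+1}(B_ky+\zeta_{k+1})$ for $k<N$. Then $\mu_k:=\int\varphi_k\asymp J_kv_N$. The function $\varphi_k/\mu_k$ is the density of $W_k$, where $W_N$ has density $\varphi_N/\mu_N$ and $W_k=B_k^{-1}(W_{k+1}-\zeta_{k+1})$ with independent $\zeta$'s. For $k<N$, $W_k$ is thus a sum of three independent terms:
\begin{itemize}
\item a constant $w_k$ with $\|w_k\|\le Kk$;
\item a vector of norm at most $5^{k-N}R$;
\item a centered Gaussian vector with covariance between $cI$ and $CI$.
\end{itemize}
In particular $\|\varphi_k\|_{BL}\le C\mu_k$. This also holds for $k=N$, and $\mu_{k+1}\le C\mu_k$.

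For the upper bound, let $u_k=\E'[\varphi_k(y_k);\cT_k(3)]$ and $q_k=\PP'(\cT_k(3))/v_k$. By (G),
\[
u_{k+1}\le u_k+C\varepsilon_k\mu_k\PP'(\cT_k(3))\le u_k+C\varepsilon_kk^{2d}q_kv_N .
\]
Since $u_{k_0}\le Cv_N$ and $u_N\ge q_Nv_N$, we get $q_N\le C+C\sum_{k_0\le k<N}\varepsilon_kk^{2d}q_k$ for all $N$. Gronwall's inequality gives $q_N\le C$.

For the lower bound, let $u_k=\E'[\varphi_k(y_k);\cT_k(1)]$. Now $5^{k-N}R\le k^2/2$, so $\varphi_k(y)\le C\mu_ke^{-ck^4}$ whenever $\|y\|>k^2$. This bounds the loss from leaving the tube. With (G) and the upper bound just proved, we get $u_{k+1}\ge u_k-C\varepsilon_kk^{2d}v_N$. If $5^{k_0-N}N^2\le1$, then $u_{k_0}\ge cv_N$ on the event $\{\|y_{k_0}-w_{k_0}\|\le1\}$. On that event,
\[
\PP'(\cT_N(1))\ge u_N\ge\Big(c-C\sum_{k\ge k_0}\varepsilon_kk^{2d}\Big)v_N\ge cv_N/2
\]
when $k_0$ is large. This proves \eqref{eq-ptube}.

\emph{Step 3: covering.} Choose a maximal family $\{z_l\}\subset Z$ whose images under $F^N$ are more than $2N^2s_N$ apart. The sets $U_N(z_l,2)$ cover $Z$. The sets $U_N(z_l,1)$ are disjoint and lie within distance $N^25^{-N}r$ of the compact set $Z$. By Step 1,
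\[
c|Z|\le r^d\textstyle\sum_lv_N(z_l)\le C|Z|+o(1)\qquad(N\to\infty).
\]
By \eqref{eq-tube}, $\cE(Z)$ is covered by the events $\cT_N(3)$ of the points $z_l$. This gives the upper bound. The events $\cT_N(1)$ of the points $z_l$ are disjoint. Each implies that some $z\in Z$ satisfies the inequalities defining $\cE(Z)$ for $k\le N$. The latter events decrease to $\cE(Z)$ by compactness, which gives the lower bound.
\end{proof}

\subsection{Semialgebraic Approximation and Dimension Reduction}\label{sec-tame}

A semialgebraic set has \emph{complexity at most $D$}, where $D\ge2$, if it is a Boolean combination of sign conditions on at most $D$ real polynomials of degree at most $D$. The complexity of a map is that of its graph. `Definable' refers to the o-minimal structure $\R_{\rm an}$ of globally subanalytic sets \cite{DrM96}. We use three known results.
\begin{itemize}
\item[(T1)] (Shen \cite{She14}; see also Sussmann \cite{Sus82}.) For a continuous piecewise affine $h$ and $T>0$, there is $N$ such that every solution on $[0,T]$ is a concatenation of at most $N$ arcs, along each of which $h$ agrees with one of its affine pieces.\footnote{A bound for bounded sets of initial points already implies this, by passing to the piecewise linear field $(x,s)\mapsto(|s|h(x/|s|),0)$.}
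\item[(T2)] (Cluckers, Pila, and Wilkie \cite{CPW20}; see also \cite{BiN19}.) For a definable family of $d$-dimensional subsets of $[-1,1]^{2d}$, there is $C$ such that, for every $N\ge2$, each member is the union of the images of at most $N^C$ maps $\phi:(0,1)^d\to\R^{2d}$ with $\|\partial^\gamma\phi\|\le|\gamma|!$ for all $|\gamma|\le N$.
\item[(T3)] (\cite[Chaps.~11 and 14]{BPR06}.) In a fixed number of variables, a set defined by a fixed first-order formula from sets of complexity at most $D$ has complexity at most $D^C$. It has a cylindrical decomposition into at most $D^C$ cells of complexity at most $D^C$. The projection to $\R^{2d}$ of a subset of $\R^{2d+n}$ of complexity at most $D$ has complexity at most $D^{C(n+1)}$, with $C$ depending only on $d$.
\end{itemize}
By (T1), the map $(t,x)\mapsto\Phi_tx$ is definable on $[0,T]\times\R^d$. Indeed, one can quantify over the $N$ switching times, and each arc is affine in its initial point with coefficients analytic in time.

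Let $\cG$ be the family of rescaled maps
\[
G(y)=e^{\lambda T}\big(\Phi_t(x+sy)-\Phi_t(x)\big)/s,\qquad x\in\R^d,\ s>0,\ t\in[0,T].
\]
Each $G\in\cG$ is a homeomorphism fixing $0$, and with $\rho=e^{(\lambda+L_h)T}$,
\begin{equation}\label{eq-exp}
5\|y-y'\|\le\|G(y)-G(y')\|\le\rho\|y-y'\|.
\end{equation}
Write $\B_k=\B(0,\rho^{2k})$. Each $G^{-1}$ maps $\B_k$ into itself.

\begin{lemma}\label{lem-approx}
Let $k\ge2$ and $1\le\tau\le k$. On $\B_k$, any composition $f$ of $\tau$ inverses of maps in $\cG$ is within $e^{-k}$ of a semialgebraic map of complexity at most $k^{C\tau}$.
\end{lemma}

\begin{proof}
Let $\delta=e^{-k}/4$. The family $\cG$ is invariant under conjugation by dilations, and the graphs of the maps $G^{-1}$ over $\B(0,1)$ form a definable family. Apply (T2) with $N=\lceil Ck\rceil$. Divide $(0,1)^d$ into cubes of side $1/(3d)$. On each cube, replace each $\phi$ by its Taylor polynomial of degree $N-1$, with error at most $3^{-N}\le\delta\rho^{-2k}$. After dilation, this gives a compact semialgebraic set of complexity $k^C$ within Hausdorff distance $\delta$ of the graph of $G^{-1}$ over $\B_k$. The closed $\delta$-neighborhood of this set contains the graph, and all its points $(y,y')$ satisfy $\|y'-G^{-1}y\|\le3\delta$.

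Compose $\tau$ such relations. The result is compact and contains the graph of $f$ over $\B_k$. By \eqref{eq-exp}, its points satisfy $\|y'-f(y)\|\le4\delta$. It is a projection that eliminates $d(\tau-1)$ variables, so by (T3) its complexity is at most $k^{C\tau}$. Select the lexicographically smallest point in each fiber.
\end{proof}

Call a set \emph{$R$-flat} if its intersection with each ball of radius $R$ lies within distance $6d$ of some hyperplane. Given $G_0,\dots,G_{k-1}\in\cG$, let $f_0$ be the identity and $f_j=G_{k-j}^{-1}\circ\dots\circ G_{k-1}^{-1}$.

\begin{lemma}\label{lem-red}
Let $k\ge\rho$, $1\le\tau\le k$, and $\bar D:=Dk^\tau\le e^k$. Let $S\subset\B_k$ be semialgebraic, of dimension at most $\ell\le d-1$ and complexity at most $D$. Then there are at most $D^C$ sets $S^1,S^2,\dots$ and a semialgebraic set $S'\subset\B_k$ such that:
\begin{enumerate}
\item[\rm(i)] $S'$ has dimension at most $\ell-1$ and complexity at most $\bar D^C$;
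\item[\rm(ii)] each point of $S$ lies in some $S^i$ or within distance $d(\bar D+2)$ of $S'$;
\item[\rm(iii)] $f_j(S^i)$ is $k/(2\rho)$-flat for all $i$ and $0\le j\le\tau$.
\end{enumerate}
The constant $C$ does not depend on $k,\tau,D$ or the maps $G_i$.
\end{lemma}

It is essential below that the number of sets $S^i$ does not depend on $\tau$.

\begin{proof}
If $\ell=0$, take the points of $S$ as the $S^i$, and $S'=\varnothing$. Let $\ell\ge1$. Outside a set of lower dimension, $S$ is a $C^1$ manifold of dimension $\ell$. Split this manifold according to which Pl\"ucker coordinate of its tangent space is largest in absolute value. Decompose each part cylindrically, listing the corresponding $\ell$ variables first. Each $\ell$-dimensional cell is open in the manifold, and the projection to those variables is a local diffeomorphism on it. The cell is therefore a graph $\{\iota(u)=(u,g(u)):u\in U\}$ over an open set $U\subset\R^\ell$. The partial derivatives of $g$ are ratios of Pl\"ucker coordinates and are bounded by $1$, so $\iota$ is $d$-Lipschitz on convex subsets of $U$. By (T3), there are at most $D^C$ such graphs, of complexity at most $D^C$. We put everything of lower dimension into $S'$, and construct one set $S^i$ for each graph.

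Fix a graph. Let $\tilde f_j$ be the approximation of $f_j$ from Lem.~\ref{lem-approx}, with $\tilde f_0=f_0$. On $U_1=\{u:\B(u,1)\subset U\}$ consider the differences
\[
\Delta_{jl}(u)=\tilde f_j(\iota(u+e_l))-\tilde f_j(\iota(u)),\qquad 0\le j\le\tau,\ 1\le l\le\ell,
\]
where the $e_l$ are the unit coordinate vectors. They are bounded by $d+2$. For each component $\Delta$ of each $\Delta_{jl}$ and each integer $n$ with $|n|\le(d+2)\bar D$, form the set $\{u\in U_1:\bar D\Delta(u)\ge n\}$. Let $\Sigma$ be the union of $\partial U$ and the boundaries of all these sets. The boundary of a semialgebraic subset of $\R^\ell$ has dimension less than $\ell$. So $\dim\Sigma\le\ell-1$, and $\Sigma$ has complexity at most $\bar D^C$. Add to $S'$ the sets $\iota(\Sigma\cap U)$ and $\overline{\iota(U)}\setminus\iota(U)$, both of dimension at most $\ell-1$. This gives (i). Define
\[
S^i=\iota\big(\{u\in U:\dist(u,\Sigma)>\bar D+2\}\big).
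\]

If $u\in U$ and $\dist(u,\Sigma)\le\bar D+2$, follow the segment from $u$ to a nearest point of $\Sigma$. It lies in $U$ except possibly for its endpoint. Along it, $\iota$ converges to a point of $S'$ within distance $d(\bar D+2)$ of $\iota(u)$. This gives (ii).

Now let $\iota(u)\in S^i$. The ball $\B(u,\bar D+1)$ lies in $U_1$ and misses $\Sigma$, so each component of each $\Delta_{jl}$ oscillates by at most $1/\bar D$ on it. The same differences of $f_j\circ\iota$ oscillate by at most $1/\bar D+4e^{-k}\le5/\bar D$. Every point of $\B(u,\bar D)$ is within distance $1$ of a point reached from $u$ by at most $d\bar D$ unit coordinate steps inside that ball. Hence $f_j(\iota(\B(u,\bar D)))$ lies within distance $6d$ of an affine subspace of dimension at most $\ell$. Finally, suppose that $f_j(\iota(u))$ and $f_j(\iota(u'))$ lie in a common ball of radius $k/(2\rho)$. Then \eqref{eq-exp} gives $\|u-u'\|\le k\rho^{j-1}\le\bar D$. This proves (iii).
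\end{proof}

\subsection{Escape from Hyperplanes}\label{sec-anti}

In this subsection and the next, $\zeta_1,\zeta_2,\dots$ are independent standard Gaussian vectors.

\begin{prop}\label{prp-anti}
For all sufficiently large $k$, the following holds for all $G_0,\dots,G_{k-1}\in\cG$ and all hyperplanes $V$. If $y_0=0$ and $y_{j+1}=G_j(y_j)+\zeta_{j+1}$, then
\[
\PP\big(\dist(y_k,V)\le e^{2\sqrt k}\big)\le(d+1)e^{-2\sqrt k}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: flat sets.} Let $R=\max\{1,4\E\|\zeta_1\|\}$ and $R'=2R+6d+1$. Let $S$ be a nonempty set such that $S_j:=f_{k-j}(S)$ is $2R'$-flat for $k-\tau\le j\le k$. Put $d_j=\dist(y_j,S_j)$ and $\psi(t)=\min\{1,R/t\}$. Since $S_{j+1}=G_j(S_j)$, \eqref{eq-exp} gives
\[
d_{j+1}\ge5d_j-\|\zeta_{j+1}\|.
\]
If $d_j\ge R$, then $d_{j+1}\ge4d_j$ except with conditional probability at most $R/(4d_j)$. Hence $\E[\psi(d_{j+1})\mid y_j]\le\psi(d_j)/2$.

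Suppose $d_j<R$. Inside $\B(G_j(y_j),2R')$, the set $S_{j+1}$ lies within $6d$ of a hyperplane. Some point of $\B(G_j(y_j),R')$ is at distance at least $R'$ from that hyperplane. With conditional probability at least some $p=p(d)>0$, $y_{j+1}$ falls within distance $1$ of this point, and then $d_{j+1}\ge2R$.

In both cases $\E[\psi(d_{j+1})\mid y_j]\le(1-p/2)\psi(d_j)$. Consequently,
\begin{equation}\label{eq-flat}
\PP(\dist(y_k,S)\le D)\le D(1-p/2)^\tau,\qquad D\ge1 .
\end{equation}

\emph{Step 2: induction on dimension.} Let $P_\ell(D)$ be the supremum of $\PP(\dist(y_k,S)\le D)$ over semialgebraic sets $S\subset\B_k$ of dimension at most $\ell$ and complexity at most $D$. Thus $P_{-1}=0$. For $k\ge4\rho R'$, Lem.~\ref{lem-red} and \eqref{eq-flat} give
\[
P_\ell(D)\le D^{C+1}(1-p/2)^\tau+P_{\ell-1}\big((Dk^\tau)^C\big),\qquad 0\le\ell\le d-1 .
\]
Choosing $\tau=\lceil C'\ln D\rceil$ with a large constant $C'$, we obtain
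\[
P_\ell(D)\le1/D+P_{\ell-1}(D^{C\ln k}),
\]
provided that $\tau\le k$ and $Dk^\tau\le e^k$. Apply this $d$ times, starting from $D=e^{2\sqrt k}$. Every value of $\ln D$ that occurs is at most $2\sqrt k(C\ln k)^d$, so the provisos hold for large $k$. Hence $P_{d-1}(e^{2\sqrt k})\le d\,e^{-2\sqrt k}$.

This bound applies to $V\cap\B_k$. Since $\E\|y_k\|\le C\rho^k$, the probability that $y_k$ is within $e^{2\sqrt k}$ of the complement of $\B_k$ is at most $C\rho^{-k}\le e^{-2\sqrt k}$.
\end{proof}

\subsection{Proof Completion}\label{sec-compl}

\begin{prop}\label{prp-dens}
There are constants $C_0,c,k_0$ such that $|\cR(r,k_0)\cap\B(x,C_0r)|\ge cr^d$ for all $x\in\R^d$ and $r>0$.
\end{prop}

\begin{proof}
Take $\varsigma=e^{-\lambda T}$, $s_k=r\varsigma^k$, $X_0=x$, and $X_{k+1}=F(X_k)+s_{k+1}\zeta_{k+1}$. Fix $k$ and $t\in[0,T]$. The variables
\[
y_j=(X_j-F^jx)/s_j\quad(j\le k),\qquad y_{k+1}=(\Phi_tX_k-\Phi_tF^kx)/s_{k+1}+\zeta_{k+1}
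\]
form a chain as in Prop.~\ref{prp-anti}. Suppose $\dist(\Phi_tX_k,\cH)<a_k^2s_k$, and suppose the independent event $\{\|\zeta_{k+1}\|\le1\}$ occurs. For large $k$, $y_{k+1}$ is then within $e^{2\sqrt{k+1}}$ of one of the rescaled hyperplanes of $\cH$. Therefore $\PP(\dist(\Phi_tX_k,\cH)<a_k^2s_k)\le a_k^{-2}$ for large $k$. Integrating in $t$ and using Markov's inequality,
\begin{equation}\label{eq-om}
\PP\big(\omega(X_k,a_k^2s_k)>1/a_k\big)\le T/a_k .
\end{equation}

Choose $C_0$ so that, with probability at least $3/4$, $\|\zeta_j\|\le C_0j$ for all $j\ge1$. On this event,
\[
\|F^{k-j}X_j-F^{k-j+1}X_{j-1}\|\le5^{k-j}s_kC_0j,\qquad j>k .
\]
So $z=\lim_jF^{-j}X_j$ exists, and $\|X_k-F^kz\|\le C_0(k+1)s_k$ for all $k\ge0$. For large $k$ we have $C_0(k+1)\le k^2$ and $a_k+e^{L_hT}C_0(k+1)\le a_k^2$. The bounds \eqref{eq-om} are summable. Hence $\PP(\cE(Z))\ge1/2$ for $Z=\cR(r,k_0)\cap\B(x,C_0r)$, once $k_0$ is large. Condition (G) holds by Lem.~\ref{lem-aff}, and no constant depends on $x$ or $r$. The upper bound in Prop.~\ref{prp-comp} finishes the proof.
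\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm-ode}]
By Prop.~\ref{prp-dens}, the set $\bigcup_{r>0}\cR(r,k_0)$ has positive lower density at every point of $\R^d$. By the Lebesgue density theorem,
\begin{equation}\label{eq-full}
\Big|\R^d\setminus\bigcup_{r>0}\cR(r,k_0)\Big|=0 .
\end{equation}
Let $z\in\cR(r,k_0)$. Once $k\ge k_0$ and $a_kr>1$, the interval $[kT,(k+1)T]$ contributes at most $1/a_k$ to the integral in the theorem.
\end{proof}

\section{Proofs of Theorem~\ref{thm-sa} and Its Consequences}\label{sec-sa}

We apply Prop.~\ref{prp-comp} to the algorithm. With Prop.~\ref{prp-dens}, its lower bound shows that the algorithm has infinitely many chances, each of probability bounded away from zero, to follow a solution that avoids $\cH$. On each of these events, its upper bound gives absolute continuity.

\subsection{Estimates over Blocks of Iterations}

Fix $\lambda\in(L_h,A/2)$. Take $T=(\ln b)/A$, with an integer $b$ so large that $e^{(\lambda-L_h)T}\ge5$. Rounding $m$ upward in Assum.~\ref{as-s}, we find an infinite set $\cM$ of powers of $b$ such that $\kappa(n)\le C\sqrt n(1+\ln(n/m))$ for $m\in\cM$ and $n\ge m$. For $m\in\cM$, put
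\[
n_k=mb^k,\quad X_k=x_{n_k},\quad\F'_k=\F_{n_k},\quad r=m^{-1/2},\quad\varsigma=b^{-1/2}.
\]
Then $s_k=n_k^{-1/2}$ and $\varsigma<e^{-\lambda T}$. Let $\eta_k=(k+1)s_k$. We fix a compact set $\cK$, on which constants may depend, and always take $m$ large.

In block $k$, that is, for $n_k\le n\le n_{k+1}$, write $u_n=t_n-t_{n_k}\in[0,T]$. There $\kappa(n)/n\le C\eta_k$, so
\begin{equation}\label{eq-step}
\Lambda_n=(An)^{-1}\big(\Pi_{\xi_n}+O(\eta_k)\big).
\end{equation}
Suppose that $g(\cdot,\xi)$ and its total variation on $[0,T]$ are bounded by a constant. For $n'\le n''$ in block $k$, summation by parts gives
\begin{equation}\label{eq-avg}
\sum_{n=n'}^{n''-1}\frac{g(u_n,\xi_n)}{An}=\int_{u_{n'}}^{u_{n''}}\sum_\xi\pi_\xi\,g(t,\xi)\,dt+O(\eta_k).
\end{equation}

\begin{lemma}\label{lem-block}
Let $x\in\cK$. Define the noise-free iterates by $\hat x_{n_k}=x$ and $\hat x_{n+1}=\hat x_n+\Lambda_nH(\hat x_n,\xi_n)$. With maxima taken over block $k$, on $\{\|X_k-x\|\le1\}$,
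\[
\max_n\|\hat x_n-\Phi_{u_n}x\|\le C\eta_k,\qquad
\E\big[\max_n\|x_n-\hat x_n\|\,\big|\,\F'_k\big]\le C(\|X_k-x\|+s_k).
\]
\end{lemma}

\begin{proof}
For the first bound, use \eqref{eq-step}, \eqref{eq-avg} with $g(t,\xi)=\Pi_\xi H(\Phi_tx,\xi)$, and Gronwall's inequality. For the second, $\|\Lambda_n\|\le C/n_k$ and linear growth give $\E[\|x_n\|^2\mid\F'_k]\le C$ in the block. By Doob's inequality and Assum.~\ref{as-n}, the largest partial sum of $\Lambda_n(M_{n+1}+\epsilon_{n+1})$ has conditional expected norm at most $Cs_k$. Apply Gronwall's inequality again.
\end{proof}

This lemma uses only the Lipschitz continuity of $H$, and holds for any $A>0$ and $b\ge2$.

\begin{lemma}\label{lem-G}
There is $K$ such that, for large $k_0$ and $m$, condition {\rm(G)} holds for every compact $Z\subset\cR(r,k_0)$ whose forward orbit lies in $\cK$.
\end{lemma}

\begin{proof}
Fix $z\in Z$ and $k\ge k_0$, and let $x=F^kz$. Condition on $\F'_k$, with $\|y_k\|\le3k^2$. Since $m$ is large, $3k^2s_k\le1$ and $a_ks_k\le1$ for all $k$. Let $\hat x_n$ be as in Lem.~\ref{lem-block}, and put $e_n=(x_n-\hat x_n)/s_k$ and $e^*=\max_n\|e_n\|$. Then $\E e^*\le Ck^2$. So the event $\mathcal D=\{e^*\le a_k/4\}$ fails with probability at most $Ck^2/a_k$.

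\emph{Linearization.} Call $n$ bad if $\dist(\Phi_{u_n}x,\cH)<a_ks_k/2$. The solution moves by $O(1/n_k)$ between consecutive $u_n$, and $\omega(x,a_ks_k)\le1/a_k$. Hence at most $Cn_k/a_k$ indices are bad. On $\mathcal D$, for every other $n$, the points $x_n$, $\hat x_n$, and $\Phi_{u_n}x$ lie in one component of $\R^d\setminus\cH$. Therefore
\[
e_{n+1}=\big(I+\Lambda_n\nabla H(\Phi_{u_n}x,\xi_n)\big)e_n+s_k^{-1}\Lambda_nM_{n+1}+\delta_n,
\qquad\E\Big[\sum_n\|\delta_n\|;\mathcal D\Big]\le\frac{Ck^2}{a_k}+Cn_k^{-\beta}.
\]
Let $\Theta_n$ be the product of the matrices in this recursion from index $n$ to the end of the block. Since the flow is definable, $t\mapsto\nabla H(\Phi_tx,\xi)$ is a step function on $[0,T]$ with a uniformly bounded number of jumps. So \eqref{eq-step}, \eqref{eq-avg}, and Gronwall's inequality give $\Theta_n=\Psi_x(T,u_n)+O(\eta_k)$. On $\mathcal D$, up to an error of expected norm at most $Ce^{-c\sqrt k}$, we obtain
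\[
y_{k+1}=B_ky_k+\frac{\hat x_{n_{k+1}}-Fx}{s_{k+1}}+\sum_nd_n,\qquad
d_n=s_{k+1}^{-1}\Theta_{n+1}\Lambda_nM_{n+1}\ind\{\|x_n-\hat x_n\|\le1\}.
\]
The middle term is nonrandom and has norm at most $Ck$. We take it as the mean of $\zeta_{k+1}$.

\emph{Gaussian approximation.} Let $C_n=s_{k+1}^{-2}\Theta_{n+1}\Lambda_n\Gamma(\hat x_n,\xi_n)\Lambda_n\Theta_{n+1}^\top$. These matrices are nonrandom, and by \eqref{eq-step} and \eqref{eq-avg},
\[
\sum_nC_n=\frac bA\int_0^Te^{-At}\,\Psi_x(T,t)\bar\Gamma(\Phi_tx)\Psi_x(T,t)^\top dt+O(\eta_k).
\]
This sum lies between $cI$ and $CI$. We take it as the covariance of $\zeta_{k+1}$. The $d_n$ are martingale differences with
\[
\sum_n\E\|d_n\|^{2+\beta}\le Cn_k^{-\beta/2},\qquad
\sum_n\E\big\|\E[d_nd_n^\top\mid\F_n]-C_n\big\|\le Ck^2s_k .
\]
We use Lindeberg's method. Replace the $d_n$ one at a time, starting from the last, by independent $N(0,C_n)$ vectors, and expand to second order at each replacement. For $\varphi\in C^3_b$, the expectation of $\varphi(\sum_nd_n)$ changes by at most $C\|\varphi\|_{C^3}\vartheta$, where $\vartheta=n_k^{-\beta/2}+k^2s_k$. Mollifying at scale $\vartheta^{1/3}$ gives the bound $C\|\varphi\|_{BL}\vartheta^{1/3}$ for Lipschitz $\varphi$. Since $n_k\ge b^k$, all errors are at most $Ce^{-c\sqrt k}\|\varphi\|_{BL}$.
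\end{proof}

\begin{lemma}\label{lem-start}
For each $k_0$ and $R$ there is $p>0$ such that, for all large $m\in\cM$, a.s.\ on $\{x_m\in\cK\}$,
\[
\PP(\|X_{k_0}-w\|\le s_{k_0}\mid\F_m)\ge p\qquad\text{for all }w\in\B(F^{k_0}x_m,Rr).
\]
\end{lemma}

\begin{proof}
We work with regular conditional laws given $\F_m$. Run the noise-free iterates $\hat x_n$ from $\hat x_m=x_m$ up to $n_{k_0}$. By Lem.~\ref{lem-block}, $v=(w-\hat x_{n_{k_0}})/r$ is bounded. Let $W_n=r^{-1}\sum_{l=m}^{n-1}\Lambda_lM_{l+1}$. Gronwall's inequality gives
\begin{equation}\label{eq-steer}
\big\|(X_{k_0}-\hat x_{n_{k_0}})/r-W_{n_{k_0}}\big\|\le\frac Cm\sum_{m\le n<n_{k_0}}\|W_n\|+o(1),
\end{equation}
where $o(1)$ comes from the bias and tends to $0$ in probability.

If the lemma fails, the probabilities tend to $0$ along a sequence with $m\to\infty$, $x_m\to\bar x$, and $v\to\bar v$. Regard $W_n$ as a function of $t=t_n-t_m\in[0,k_0T]$. By \eqref{eq-avg} and Lem.~\ref{lem-block}, its predictable covariance converges in probability to $A^{-1}\int_0^te^{-As}\bar\Gamma(\Phi_s\bar x)\,ds$. The Lindeberg condition follows from Assum.~\ref{as-n}(i). So $W$ converges in law to the continuous Gaussian martingale with this covariance \cite[Thm.~VIII.3.33]{JaS03}. Since $\bar\Gamma$ is positive definite, the limit charges every uniform neighborhood of every continuous path starting at $0$. Choose a path that ends at $\bar v$ and has sufficiently small $L^1$ norm. Then \eqref{eq-steer} shows that the probabilities have a positive lower limit, a contradiction.
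\end{proof}

\subsection{Proof of Theorem~\ref{thm-sa}}

\emph{Shadowing.} Fix a large $m\in\cM$. By Lem.~\ref{lem-block} with $x=X_k$, the Borel--Cantelli lemma, and boundedness, a.s.\ $\|x_n-\Phi_{u_n}X_k\|\le k^3s_k$ throughout block $k$, for all large $k$. As in the proof of Prop.~\ref{prp-dens}, $F^{-k}X_k$ converges to a point $z$ with $\|X_k-F^kz\|=O(k^3s_k)$. The point $z_*=\Phi_{-t_m}z$ satisfies the stated bound. Since $\Phi_{-t_n}$ is $n^{L_h/A}$-Lipschitz and $L_h/A<1/2$, also $\Phi_{-t_n}x_n\to z_*$.

\emph{Part (i).} Fix a ball $\cK_0$, and let $\cK_1$ be its closed unit neighborhood. Let $\cK$ be a compact set containing the forward orbit of $\cK_1$. Choose $k_0$ large enough for Props.~\ref{prp-comp} and~\ref{prp-dens} and Lem.~\ref{lem-G}. For large $m\in\cM$, let $\cE_m$ be the event $\cE(\cR(r,k_0)\cap\cK_1)$ formed with the blocks starting at $m$.

On $\{x_m\in\cK_0\}$, apply Prop.~\ref{prp-comp} conditionally on $\F_m$ to the set $\cR(r,k_0)\cap\B(x_m,C_0r)$. Its measure is at least $cr^d$ by Prop.~\ref{prp-dens}, and $p_0$ is bounded below by Lem.~\ref{lem-start}. Hence
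\[
\PP(\cE_m\mid\F_m)\ge c\quad\text{on }\{x_m\in\cK_0\},
\]
with $c>0$ independent of $m$. By L\'evy's zero-one law, $\bigcup_m\cE_m$ occurs a.s.\ on the event that all iterates lie in $\cK_0$.

Let $N$ be a compact null set. On $\cE_m$, the point $z$ in the definition of that event is $\Phi_{t_m}z_*$. So $\cE_m\cap\{z_*\in N\}\subset\cE(Z)$ for the compact null set $Z=\Phi_{t_m}(N)\cap\cR(r,k_0)\cap\cK_1$. By Prop.~\ref{prp-comp}, this event has probability $0$. Taking the union over $m$ and letting $\cK_0$ increase to $\R^d$, we get $\PP(z_*\in N)=0$. Inner regularity gives (i).

\emph{Part (ii).} Let $N$ be a Borel set with $|N|>0$. By \eqref{eq-full}, $N$ contains a compact set $N'\subset\cR(r_0,k_0)$ with $|N'|>0$, for some $r_0>0$. Let $\cK$ contain the forward orbit of $N'$, and enlarge $k_0$ as needed. For large $m=b^l\in\cM$, we have $r=e^{-ATl/2}\le r_0e^{-\lambda Tl}$. By \eqref{eq-shift}, the set $Z=F^lN'=\Phi_{t_m}N'$ lies in $\cR(r,k_0)$. Full support and compactness give $p_0>0$. By Lem.~\ref{lem-G} and Prop.~\ref{prp-comp}, $\PP(z_*\in N)\ge\PP(\cE(Z))>0$. \qed

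\subsection{The Law of the Limit}

\begin{proof}[Proof of Cor.~\ref{cor-limit}]
In (i) we may assume $\theta<1/2$. Take $\lambda\in(L_h,\theta A)$. By Thm.~\ref{thm-sa}(i), the conclusion of Thm.~\ref{thm-ode} holds a.s.\ at $z=z_*$. For large $n$, $\dist(x_n,\cH)\le n^{-\theta}$ implies $\dist(\Phi_tz_*,\cH)\le e^{-\lambda t}$ on $[t_n,t_{n+1}]$. This gives (i).

The sequence $\{x_n\}$ converges to a point if and only if $\Phi_tz_*$ converges to that point. This gives (ii) and its converse. For (iii), take a finite measure equivalent to Lebesgue measure, restrict it to the basin of a face $E$, and let $\mu$ be its image under $z\mapsto\lim_t\Phi_tz$. Then $\mu\ne0$ exactly when $E$ is visible. By Thm.~\ref{thm-sa}, it remains to show that $\mu$ is then equivalent to $\sigma_E$.

Let $q$ and $q+w$ lie in $E$. For small $v$, the four points $q$, $q+w$, $q+v$, $q+w+v$ lie in the closure of one component of $\R^d\setminus\cH$. Hence $h(q+w+v)=h(q+v)$. So if $\Phi_tz\to q$, then $\Phi_tz+w$ is a solution for large $t$. If $N$ and $N+w$ are subsets of $E$, it follows that
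\[
\operatorname{basin}(N)\subset\textstyle\bigcup_{j\ge0}\Phi_{-j}\big(\operatorname{basin}(N+w)-w\big).
\]
By symmetry, $\mu(N)=0$ if and only if $\mu(N+w)=0$. Integrating over $w$ parallel to $E$, Fubini's theorem gives
\[
\int\mu\big((N+w)\cap E\big)\,dw=\mu(E)\,\sigma_E(N).
\]
If $\mu(N)=0$, the integrand vanishes, so $\sigma_E(N)=0$. If $N\subset E$ is compact and $\sigma_E(N)=0$, then $\mu(N+w)=0$ for some $w$ so small that $N+w\subset E$. Hence $\mu(N)=0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm-rl}]
Condition on $\{\xi_n\}$. Assumption~\ref{as-s} holds a.s.\ by Rem.~\ref{rmk-markov}. Let $H(q,\xi)$ be the update with the reward replaced by its mean given $\xi$, and let $M_{n+1}$ be the centered reward in the updated component. Then Assum.~\ref{as-h}(i) holds, and so does Assum.~\ref{as-n}, with a constant diagonal matrix $\bar\Gamma$. Assumption~\ref{as-h}(ii) and boundedness are proved in \cite{WYS24}. Corollary~\ref{cor-limit} gives \eqref{eq-law} for almost every schedule, and we integrate over schedules.

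Suppose the reward laws have full support. Once every entry has been updated, the last update of each entry can place it near any target, so $Q_n$ has full support. Suppose instead that $Q_0$ has full support. Given the data, each update is the identity plus a contraction, because $(2+L_f)/A<1$. So $Q_n$ is a homeomorphic image of $Q_0$ and again has full support. In both cases Cor.~\ref{cor-limit} gives the equivalence.

For the support, we use the decomposition of \cite{ABB01}. Write $\Phi_tq=\bar q(t)+c(t)$ with scalar $c(t)$, where $\bar q(0)=q$ and $\bar q$ solves the ODE with $f$ replaced by the constant $r^*$. For $q^*\in E_h$, the distance $\|\bar q(t)-q^*\|$ is nonincreasing and $\bar q(t)$ converges \cite{BoS97}. Since $\dot c=r^*-f(\bar q)-\upsilon c$, the solution $\Phi_tq$ converges and $\|\Phi_tq-q^*\|\le(1+L_f/\upsilon)\|q-q^*\|$. Thus the basin of each neighborhood of $q^*$ has nonempty interior, and Thm.~\ref{thm-sa}(ii) applies.
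\end{proof}

\section{Discussion}\label{sec-disc}

For piecewise affine fields, the threshold $A>2L_h$ that yields shadowing also keeps the iterates much farther from the kinks than the noise level, outside a set of iterations of finite total ODE-time. The algorithm then follows a Lebesgue-typical solution of its ODE. This determines the law of the limit of RVI Q-learning up to equivalence.

Several questions remain open. We have not given a combinatorial test for the visibility of a face of a general MDP, nor described the limit for $A\le2L_h$. Our schedules cannot depend on the iterates, which excludes $\varepsilon$-greedy exploration. Our bias condition excludes the holding-time estimates in the semi-Markov algorithm of \cite{YWS25}, whose errors are at least as large as the noise. The stepsizes $1/(An\ln n)$ of \cite{YWS24} are also not treated.

\appendix
\section*{Appendix: Proof of Proposition~\ref{prp-sharp}}

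Below, $[\,\cdot\,]$ clips each coordinate to $[-1,1]$. In both examples the iterates are bounded by \cite[Thm.~2.1]{YWS24}.

\medskip\noindent{\bf Part (i).}
The example arranges four one-sided equilibria of the kind studied in \cite{Pem91} in a cycle. For $x=(u,v)$, let
\[
h(x)=L\min\{|u|,|v|,(1-\|x\|)^+\}\,(-\sgn v,\ \sgn u)-L(x-[x]).
\]
This field is continuous and piecewise affine, with $L_h=L$ and $h_\infty(x)=-Lx$. Each solution moves monotonically along a segment, so it converges. In $O=\{0<|u|+|v|<1/2\}$, the flow preserves $|u|+|v|$, and every solution converges to a point of $O$ on the axes. These points are the equilibria in $O$, and their basin contains $O$.

We claim that a.s.\ $\{x_n\}$ does not converge to a point of $O$. A limit must be an equilibrium, so by symmetry it suffices to consider limits $(u,0)$ with $u>0$. On that event, from some time $n_0>L/A$ on, the second coordinate obeys
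\[
v_{n+1}=v_n+\alpha_n\big(L|v_n|+M_{n+1}(2)\big).
\]
For each $n_0$, we show that a.s.\ this recursion does not tend to $0$. Since $|v|\ge-v$, it dominates the linear recursion with drift $-Lv$. After division by $\prod_{l=n_0}^{n-1}(1-L\alpha_l)$, the latter is a Gaussian random walk whose step variances are of order $n^{2L/A-2}$. They are not summable, because $A\le2L$. So $v_n>0$ infinitely often. If $v_m>0$, then $\liminf_nv_n\ge v_m+\sum_{n\ge m}\alpha_nM_{n+1}(2)$, which is positive with conditional probability at least $1/2$. L\'evy's zero-one law proves the claim.

For large $m$, the value of $|u|+|v|$ at $x_m$ is close to $1/4$ with positive probability. While the iterates remain in $O$, Lem.~\ref{lem-block} bounds the expected largest change of this value during block $k$ by $C\eta_k$. Since $\sum_k\eta_k=O(m^{-1/2})$, the iterates stay in a compact subset of $O$ from time $m$ on with positive probability. By the claim, they then do not converge.

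\medskip\noindent{\bf Part (ii).}
Let $h^0(u,v)=-\varepsilon(u-[u],\,v)$. Let $\chi\ge0$ be a nonzero smooth function supported in $(1/2,1)$. For integers $N_j\ge e^{j^2}$, let $h=h^0+(g,0)$, where
\[
g(u,v)=\varepsilon\,\ind\{|u|\le1\}\sum_{j\ge1}\chi(2^jv)\,N_j^{-1}\sin(2\pi N_ju).
\]
Then $h_\infty(x)=-\varepsilon x$, and for small $\varepsilon$ both $h$ and $h^0$ are $L$-Lipschitz.

The solution starting at $(u,v)\in[-1,1]\times(1,2)$ converges to $(\Omega(u),0)$. Here $\Omega=\lim_j\Omega_j$, $\Omega_j=\phi_j\circ\dots\circ\phi_1$, and $\phi_j(u)=\phi(N_ju)/N_j$, where $\phi$ is the flow map of $\dot u=\sin2\pi u$ at time $\int\chi(v)\,dv/v$. By the Cauchy--Schwarz inequality, $\vartheta:=\int_0^1\sqrt{\phi'}<1$. As $N_j\to\infty$ with the earlier integers fixed, $\int_{-1}^1\sqrt{\Omega_j'}\to\vartheta\int_{-1}^1\sqrt{\Omega_{j-1}'}$. We can therefore choose the $N_j$ successively so that $\int_{-1}^1\sqrt{\Omega'_j}\to0$.

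At stage $j$, also choose a finite partition of $[-1,1]$ into intervals $I$ with $\sum_I\sqrt{|I|\,|\Omega_j(I)|}\le\int\sqrt{\Omega_j'}+1/j$. Since $\sup|\Omega-\Omega_j|\le\sum_{i>j}1/N_i$, we can make the later integers so large that replacing $\Omega_j$ by $\Omega$ changes this sum by at most $1/j$. Then $\int\sqrt{\Omega'}\le\sum_I\sqrt{|I|\,|\Omega(I)|}\to0$. So the continuous monotone function $\Omega$ is singular, and some Borel set $N\subset(-1,1)$ of full measure has $|\Omega^{-1}(N)|=0$.

Write $x_n=(u_n,v_n)$ and $z_*=(u_*,v_*)$. The sequence $\{v_n\}$, and hence $v_*$, is the same under $h$ and $h^0$. Under $h^0$, Thm.~\ref{thm-sa}(ii) shows that the event $\{v_*\in(1,2),\ \lim_nu_n\in N\}$ has positive probability. When $v_*\in(1,2)$, we have $v_n\sim v_*n^{-\varepsilon/A}$, so $\sup_u|g(u,v_n)|=O(e^{-c\ln^2n})$. Given $\{v_n\}$, passing from $h^0$ to $h$ thus shifts the Gaussian noise by a predictable sequence with a bounded sum of squares. By Girsanov's theorem, the same event has positive probability under $h$. On it, the shadowing point for $h$ lies in the null set $\Omega^{-1}(N)\times(1,2)$. \qed

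\end{document}
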